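# CONTACT FORCE IS THE UNIVERSAL AUXILIARY TARGET FOR LATENT MODELS OF PASSIVE MECHANICAL WORLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A latent world model that predicts an auxiliary target keeps whatever is needed to predict that target. Whether this is enough for a downstream task has been left to an observability assumption. We prove that for the contact force no such assumption is needed, because in a passive mechanical world the robot acts and feels through the same channel. In ergodic noisy worlds with detailed balance, an encoder has a single decoder of the full state that is valid under every latent policy *if and only if* it predicts its own next latent and the work of the contact force. At positive loss the error grows only linearly with the horizon, however far the world is driven from equilibrium. The loss threshold is $e^{-3Q}$, where $Q$ is the heat released in *one* frame, and this threshold is sharp. In deterministic worlds with friction, exact prediction of the latent and the force can still discard an object that the robot moves. One more head, for the latent covariance under noise matched to the friction, repairs this. With it, every state reachable from rest is decoded as accurately as the robot can reproduce it under a disturbance whose energy is an explicit function of the prediction errors.

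## 1 INTRODUCTION

Latent world models plan without reconstructing their observations (Maes et al., 2026), so their encoders are free to discard information, including the object to be manipulated. ConTent (Anonymous, 2026) counters this by predicting the contact force during training, which raises the success rate of a ball-pushing task from 2% to 52%. Its analysis shows that the ball is retained *provided* that its state can be read from the force and the motion of the arm during contact. This leaves open why force should be the right target. It also leaves open whether force still works when the object is deformable, has internal parts, or is moved through a tool and never touched.

The general theory has the same gap. Bisimulation arguments protect the distinctions that matter for a chosen reward or auxiliary function, and say nothing about other tasks (Gelada et al., 2019; Yu et al., 2025). The identifiability theorem of Klindt et al. (2026) concerns Gaussian worlds with a latent of matching dimension. Recovery guarantees for inverse dynamics and empowerment assume a factorised world whose controlled part is deterministic or nearly so (Efroni et al., 2022; Bastankhah et al., 2026). The last of these works also identifies the obstacle: states with the same future need not have been reached in the same way. A predictive loss constrains the future of a state, whereas a planner must know which actions lead to it.

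Mechanics connects the two through time reversal. Controllability and observability coincide for linear reciprocal systems (Willems, 1972), and their local versions coincide for Hamiltonian systems (van der Schaft, 1982); see van der Schaft (2024) for nonlinear reciprocity. We need a global statement that tolerates nonlinear friction and model error. For reversible Markov processes, forward and backward notions of state aggregation are classically linked (Kemeny & Snell, 1960; Rogers & Pitman, 1981), and Bittracher et al. (2021) prove an approximate equivalence at equilibrium. Exactly closed coarse dynamics also appear in stochastic thermodynamics (Strasberg & Esposito, 2019; Kolchinsky & Wolpert, 2021). Manipulation, however, visits states of exponentially small equilibrium probability. Coarse-graining bounds that apply there rely on relaxation of the discarded variables (Legoll & Lelièvre, 2010; Hilder & Sharma, 2022), which we cannot assume of a learned encoder.

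We make three contributions. (i) We show that latent prediction and force prediction together characterise the encoders that serve every task (Theorem 1). This step is a short combination of the classical ideas above. (ii) We prove that the guarantee survives a positive average loss far from equilibrium, with a sharp threshold and no mixing, smoothness or observability assumption (Theorem 2). (iii) We show that the ConTent losses are insufficient in deterministic worlds with friction, identify the missing head, and prove a global retention bound with it (Theorem 3). Theorems 2 and 3 are the main results.

## 2 PRELIMINARIES

The world has a state $x$ and an energy $E(x,a)$. The action $a$ is the commanded position of the end effector, and $\circ$ denotes a fixed rest action. The *contact force* and its *work* are

$$f(x,a):=-\nabla_aE(x,a),\qquad W_a(x):=E(x,a)-E(x,\circ)=-\int_\circ^a f(x,a')\cdot da'. \tag{1}$$

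For a rigidly driven frictionless stick, $f$ is the normal force and vanishes off contact. For a stick tied to its target by a servo spring, $f$ is the force in that spring. A head that predicts $f$ also predicts $W$. With finitely many actions we use $W$ as the target.

*Time reversal* is a measurable involution $\Theta$ of the state space that flips velocities, with $E(\Theta x,a)=E(x,a)$. Without inertia it is the identity. As in Anonymous (2026), $h$ denotes the composition of rendering and encoding, $z=h(x)$ is the latent, and $x_\Delta$ is any group of state coordinates whose retention we study.

Throughout, the encoder is *equivariant*: $h\circ\Theta=\theta\circ h$ for a measurable involution $\theta$ of the latent space. This is a matter of architecture. It holds for a frame embedding paired with its time derivative, and for a clip embedding paired with the embedding of the reversed clip.

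All spaces are standard Borel. We write $h_\#\mu$ for the image of a law and $\mathrm{TV}\in[0,1]$ for total variation distance. A *plan* is a fixed sequence of actions. A *latent policy* draws $a_t$ from a law that depends on $(z_{0:t},a_{0:t-1})$. Plans and latent model predictive control are both latent policies.

## 3 ANALYSIS

Proofs are in Appendix A, and the examples showing sharpness are in Appendix B. We treat noisy worlds first and deterministic worlds second.

**Assumption 1: The noisy world**

The action set $\mathcal A\ni\circ$ is finite, and $x_{t+1}\sim P_{a_t}(x_t,\cdot)$. The training law $\rho$ of the state is $\Theta$-invariant. Energy is measured in units of the noise temperature and relative to $\rho$, so that the equilibrium laws are $\pi_a\propto e^{-E(\cdot,a)}\rho$.

(i) **Detailed balance.** If $x\sim\pi_a$ and $x'\sim P_a(x,\cdot)$, then $(x,x')$ and $(\Theta x',\Theta x)$ have the same law.

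(ii) **Start at rest.** $x_0\sim\pi_\circ$.

Item (i) holds for Langevin dynamics with any number of bodies and any smooth confining potential. The noise need not be physically thermal, since a simulator can inject it at any chosen temperature. Changing $\rho$ adds an action-independent function to $E$ and leaves $W$ unchanged. When $\rho$ is uniform,

$$Q_t:=E(x_t,a_t)-E(x_{t+1},a_t)$$

is the heat released during frame $t$.

A model consists of $h$, a predictive law $\mathsf{pred}(z,a)$ for the next latent, and a head $\mathsf{aux}(z,a)$. Its one-step loss is

$$\varepsilon:=\sum_{a\in\mathcal A}\mathbb E_{x\sim\rho}\Big[\mathrm{TV}\big(h_\#P_a(x,\cdot),\,\mathsf{pred}(h(x),a)\big)^2+\big(W_a(x)-\mathsf{aux}(h(x),a)\big)^2\Big]. \tag{2}$$

By Pinsker's inequality, the first term is at most half the excess log-loss over a predictor that sees $x$. Both terms condition on $(x,a)$. The data may therefore come from a closed-loop expert, as long as its exploration gives every action a probability bounded below.

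**Definition 1: Universal decoder**

A Markov kernel $\Lambda$ from latents to states is a *universal decoder* if, for every latent policy and every $T\ge0$, the conditional law of $x_T$ given $(z_{0:T},a_{0:T-1})$ is $\Lambda(z_T,\cdot)$.

An encoder with a universal decoder may discard a great deal. Given the current latent, however, the discarded part carries no trace of what the robot did. For each quantity of interest, one probe is then optimal under all latent policies.

**Theorem 1: Force prediction is sufficient and necessary**

Assume Assumption 1.

(i) If $\varepsilon=0$ for some $\mathsf{pred}$ and $\mathsf{aux}$, then $h$ has a universal decoder.

(ii) Conversely, suppose that each $P_a$ is ergodic with respect to $\pi_a$. If $h$ has a universal decoder, then $\varepsilon=0$ for some $\mathsf{pred}$ and $\mathsf{aux}$.

Any other auxiliary target that produces a universal decoder must therefore make the work of the contact force predictable too. Part (i) also holds for single-frame encoders whose predictor reads a history, with retention in the *current* latent (Proposition 3). For history-dependent predictors, the analysis of ConTent gives retention only in the history.

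**Positive loss.** One could try to extend Theorem 1 by reversing a whole episode. That change of measure costs the exponential of the total work done on the world. The next theorem pays only for the heat of a single frame.

Given a policy and a decoder $\Lambda$, an *imagined episode* draws $z_0\sim h_\#\pi_\circ$, rolls out $z_{t+1}\sim\mathsf{pred}(z_t,a_t)$, and finally draws $x_T\sim\Lambda(z_T,\cdot)$. Let $\mathsf{gap}$ be the total variation distance between the real and the imagined laws of $(z_{0:T},a_{0:T-1},x_T)$.

**Theorem 2: Universality at positive loss**

Assume Assumption 1 and the following coverage condition. There are a $\Theta$-invariant set $\Omega$ and constants $C\ge1$, $\tau\ge0$ such that $\mu=\pi_\circ$ and every $\mu=P_a(x,\cdot)$ with $x\in\Omega$ satisfy

$$\mu|_\Omega\le C\rho,\qquad \mu(\Omega^c)\le\tau .$$

Then every model has a decoder $\Lambda$ such that, for all latent policies, all $T\ge1$ and all $Q\ge0$,

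$$\mathsf{gap}\;\le\;19\,|\mathcal A|\,C\,T\,e^{Q}\big((C\varepsilon)^{1/3}+\tau\big)+\mathbb P\Big(\max_{t<T}Q_t>Q\Big). \tag{3}$$

In a finite world one can take $\Omega$ to be the whole space and $\tau=0$. For inertial Langevin dynamics on a torus with constant friction, one takes $\Omega$ to be the states of velocity below a large bound. The frequency of contacts does not enter Equation (3), and neither does the total heat.

For fixed $|\mathcal A|$, $C$ and $T$, and $\tau=0$, the first term is small once $\varepsilon\ll e^{-3Q}$. This cannot be improved: there are seven-state worlds with $\varepsilon=2e^{-3Q}$ in which every decoder has a gap close to $1/2$ or larger (Proposition 1).

**Corollary 1: Every task and every object**

In the setting of Theorem 2, the following hold.

(i) **Planning.** Take any reward $r(x_T)\in[0,1]$ on the full state and any class of latent policies. A policy that is optimal in that class in imagination is optimal in that class in reality, up to $2\sup\mathsf{gap}$.

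(ii) **Retention.** Let $\|x_\Delta\|\le B$ and $\mathsf{dec}_\Delta(z):=\int x_\Delta\,\Lambda(z,dx)$. Under every latent policy,

$$\mathbb E\|x_{\Delta,T}-\mathsf{dec}_\Delta(z_T)\|^2\le\mathbb E\big[\operatorname{tr}\operatorname{Cov}(x_{\Delta,T}\mid z_{0:T},a_{0:T-1})\big]+8B^2\,\mathsf{gap}. \tag{4}$$

The first term in Equation (4) is at most the variance of the object given the actions alone. An object that the robot can place reliably is thus retained, whether or not the robot ever touches it.

**Deterministic worlds.** As the noise vanishes, $C$ and $Q$ diverge, and the conclusion can fail. With nonlinear friction, a model can predict its latent and the force exactly while discarding a coordinate that the robot moves (Proposition 2). What a noisy predictor learns, and a deterministic one does not, is how the latent responds to a disturbance. We now show that the covariance of this response is all that is missing.

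**Assumption 2: The deterministic world**

The state lies in $\mathbb R^n$, actions lie in a convex subset of a Euclidean space, and $\Theta$ is orthogonal. The dynamics are

$$\dot x=b(x,a):=A(x,a)-M(x,a)\nabla_xE(x,a),\qquad M=\sigma\sigma^\top. \tag{5}$$

(i) **Passivity.** $A\cdot\nabla_xE=0$.

(ii) **Time reversal.** $A(\Theta x,a)=-\Theta A(x,a)$ and $M(\Theta x,a)=\Theta M(x,a)\Theta$.

(iii) **Regularity.** $E$ is $C^1$, $A$ and $\sigma$ are continuous, and $b$ is locally Lipschitz. The sublevel sets of $E(\cdot,a)$ are bounded, locally uniformly in $a$.

A Newtonian system has this form with $x=(q,p)$, $A=(\nabla_pE,-\nabla_qE)$ and $M=\operatorname{diag}(0,D)$. Here the friction force is $-D\dot q$, and $D\succeq0$ may be any function of the state that is even in $p$. This includes soft contacts, viscous damping and regularised Coulomb friction.

The encoder $h:\mathbb R^n\to\mathbb R^m$ is now $C^1$, with Jacobian $J$ of arbitrary rank, and $\theta$ is linear. The model has three locally Lipschitz heads: a latent velocity $\mathsf{pred}(z,a)$, a covariance factor $\hat\sigma(z,a)$, and a force $\mathsf{aux}(z,a)$. Let $\Omega$ be closed and $\Theta$-invariant. The model has *errors* $(\varepsilon_{\rm p},\varepsilon_{\rm c},\varepsilon_{\rm f})$ on $\Omega$ if, for all $x\in\Omega$ and all $a$, with the heads evaluated at $(h(x),a)$,

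$$Jb-\mathsf{pred}\in\{\hat\sigma e:\|e\|\le\varepsilon_{\rm p}\},\qquad \frac{\hat\sigma\hat\sigma^\top}{1+\varepsilon_{\rm c}}\preceq JMJ^\top\preceq(1+\varepsilon_{\rm c})\,\hat\sigma\hat\sigma^\top,\qquad \|f-\mathsf{aux}\|\le\varepsilon_{\rm f}. \tag{6}$$

The first two are the errors of a Gaussian predictor in its mean and its covariance, each measured in the predictor's own units.

**Definition 2: Replay and spread**

Let $(x_t)_{0\le t\le T}$ solve Equation (5) under a $C^1$ action signal $(a_t)$ with $a_0=\circ$. A *$\delta$-replay* of this motion is a solution of $\dot y=b(y,a_t)+2\sigma(y,a_t)d_t$, for some disturbance $d$, such that

$$E(y_0,\circ)-E(x_0,\circ)+\int_0^T\|d_t\|^2dt\le\delta .$$

The *spread* $\mathsf{spr}_\Delta(\delta)$ is the supremum of $\|y_{\Delta,T}-x_{\Delta,T}\|$ over all $\delta$-replays.

The spread measures how repeatable a motion is. It depends on the world and the motion, and not on the model. We decode a latent as the state of least energy that is compatible with it, choosing any

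$$\mathsf{dec}(z)\in\arg\min\{E(y,\circ):y\in\Omega,\ h(y)=z\}.$$

**Theorem 3: The decoded state is a replay of the true motion**

Assume Assumption 2 and Equation (6). Take any motion as in Definition 2. Let $H:=\int_0^T\|\sigma^\top\nabla_xE\|^2dt$ be the heat it releases, let $\ell:=\int_0^T\|\dot a_t\|\,dt$ be the length of its action path, and put

$$\delta:=(1+\varepsilon_{\rm c})^2\big(\sqrt H+\varepsilon_{\rm p}\sqrt T\big)^2-H+4\varepsilon_{\rm f}\,\ell. \tag{7}$$

Suppose that the interior of $\Omega$ contains every $y$ with $E(y,a_t)\le E(x_t,a_t)+\delta$ for some $t$. Then $\mathsf{dec}(h(x_T))$ is the endpoint of a $\delta$-replay $y$. This replay satisfies $h(y_t)=h(x_t)$ and $\|f(y_t,a_t)-f(x_t,a_t)\|\le2\varepsilon_{\rm f}$ for all $t$.

**Corollary 2: Reachable states are retained**

(i) Under the hypotheses of Theorem 3, $\|\mathsf{dec}(h(x_T))_\Delta-x_{\Delta,T}\|\le\mathsf{spr}_\Delta(\delta)$.

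(ii) Suppose that the three errors vanish on $\Omega=\mathbb R^n$ and that $E(\cdot,\circ)$ has a unique minimiser. Then $\mathsf{dec}(h(x))=x$ for every state $x$ reachable from that minimiser. In particular, a plan from rest whose predicted latent equals the latent of a reachable goal reaches that goal exactly.

To first order, $\delta=2\varepsilon_{\rm c}H+2\varepsilon_{\rm p}\sqrt{HT}+4\varepsilon_{\rm f}\ell$. No dimension, Lipschitz constant or waiting time between contacts appears. The action signal is arbitrary and may come from a closed-loop expert.

For a concrete case, let $A=0$ and $\sigma=I$, and let $E(\cdot,a)$ be $\kappa$-strongly convex. Every motion from rest then has $\mathsf{spr}_\Delta(\delta)^2\le2\delta/\kappa$, at every horizon (Appendix A.F). For unstable motions the spread can be large. The last sentence of Theorem 3 then allows the supremum to be restricted to replays whose forces agree with the true ones up to $2\varepsilon_{\rm f}$. Proposition 2 shows that none of the three heads can be dropped, and that the bound is sharp up to a constant in each error.

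## 4 METHOD

The analysis suggests the following changes to force-predicting world models. We have not tested them experimentally.

**Covariance head.** Add small noise $\nu\,\sigma\,dB_t$ to the simulator, where $B_t$ is Brownian motion. This applies random forces wherever there is friction, with covariance proportional to the friction matrix. Latent increments then have covariance $\nu^2JMJ^\top dt$, so a Gaussian predictor can fit the second head in Equation (6). The noise has to be matched in this way. In the third world of Proposition 2, isotropic noise leaves the latent an autonomous diffusion and reveals nothing.

**Excess prediction loss.** The ordinary log-loss contains the entropy of the next latent, which an encoder can lower by discarding noisy objects. Equation (2) does not contain it. For a latent with $K$ values, Equation (2) can be controlled by double sampling (Baird, 1995). Draw two independent successors $z',z''$ of the same $(x,a)$ and write them as one-hot vectors. Then

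$$\mathbb E\langle z'-\mathsf{pred},\,z''-\mathsf{pred}\rangle=\|h_\#P_a(x,\cdot)-\mathsf{pred}\|_2^2\ge\tfrac4K\,\mathrm{TV}^2 .$$

## 5 DISCUSSION

Contact force is special among auxiliary targets because it is conjugate to the action. Running the world backwards turns the question of which actions produced a state into the question of which forces that state will exert. This is why a loss on forces protects tasks that it never mentions.

The results have limits. They concern passive worlds and equivariant encoders, and they do not say that training reaches a small loss. In particular, they do not describe the minimisers of squared latent error with a Gaussian regulariser. Theorems 1 and 2 start at equilibrium and do not cover deployed policies that read discarded information. The constant $C$ can be exponential in the state dimension. Theorem 3 needs neither an equilibrium start nor $C$, but it assumes uniform errors in continuous time, and latent directions that receive no noise must be predicted exactly. A version of Theorem 3 for average errors remains open.

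## A PROOFS

### A.A THREE FACTS

Under Assumption 1, define the backward kernel $P_a^*(x',B):=P_a(\Theta x',\Theta B)$.

- **(F1)** $\pi_a(dx)P_a(x,dx')=\pi_a(dx')P_a^*(x',dx)$. This restates detailed balance, since $\pi_a$ is $\Theta$-invariant. In particular $\pi_aP_a=\pi_a$. All $\pi_a$ are equivalent to $\rho$, so under any policy the law of $x_t$ is absolutely continuous with respect to $\rho$.
- **(F2)** $\rho(dx)P_a(x,dx')=e^{E(x,a)-E(x',a)}\rho(dx')P_a^*(x',dx)$. This is (F1) with the density of $\pi_a$ written out.
- **(F3)** If two matrices satisfy $UU^\top\preceq\lambda VV^\top$, then for every $u$ there is a $v$ with $Vv=Uu$ and $\|v\|\le\sqrt\lambda\|u\|$ (Douglas, 1966).

### A.B PROOF OF THEOREM 1

Let $x\sim\pi_a$ and $x'\sim P_a(x,\cdot)$, with latents $z,z'$. By detailed balance and equivariance, $(x,z,z')$ has the same law as $(\Theta x',\theta z',\theta z)$. Since $\Theta$ and $\theta$ are bijections,

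$$z'\perp x\mid z\quad\Longleftrightarrow\quad z\perp x'\mid z'. \tag{8}$$

(i) Let $\Lambda$ be the conditional law of $x\sim\pi_\circ$ given $h(x)$. The density $d\pi_a/d\pi_\circ\propto e^{-W_a}$ is a function of $h(x)$, so $\Lambda$ is also the conditional law under every $\pi_a$.

Zero prediction loss gives the left side of Equation (8). The right side then says that, if $x\sim\Lambda(z,\cdot)$ and $x'\sim P_a(x,\cdot)$, the law of $x'$ given $z'$ is $\Lambda(z',\cdot)$, for almost every $z$. The exceptional latents are almost surely never visited, by (F1). A latent policy chooses $a_t$ independently of $x_t$ given the history. Definition 1 follows by induction on $T$.

(ii) Taking $T=0$ shows that $\Lambda$ is the conditional law under $\pi_\circ$. Taking the constant plan $a$ shows that every $\mu=\pi_\circ P_a^T$ satisfies $\mu=(h_\#\mu)\Lambda$. This equation is preserved by mixtures and by limits in total variation.

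By the mean ergodic theorem in $L^1(\pi_a)$, the Cesàro averages of $\pi_\circ P_a^T$ converge to $\pi_a$ in total variation. Hence $\pi_a=(h_\#\pi_a)\Lambda$. It follows that $d\pi_a/d\pi_\circ$, and therefore $W_a$, is almost everywhere a function of $h(x)$.

Taking $T=1$ gives $z\perp x'\mid z'$ for a transition under $a$ from $\pi_\circ$, with $x'$ having conditional law $\Lambda(z',\cdot)$. Reweighting by $d\pi_a/d\pi_\circ$, a function of $z$, preserves this. Equation (8) now shows that $h_\#P_a(x,\cdot)$ is almost everywhere a function of $h(x)$. □

### A.C PROOF OF THEOREM 2

The idea is to delete a small amount of probability from the real episode, so that the remainder is *dominated* by an imagined episode. The deleted mass is then estimated under the real law, one frame at a time, and errors do not compound.

Put $\eta:=(C\varepsilon)^{1/3}+\tau$. If $\eta=0$, Theorem 1 and the exactness of $\mathsf{pred}$ give $\mathsf{gap}=0$. Assume $\eta>0$.

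**Step 1: The good states and the decoder.** Let $G$ be the set of $x\in\Omega$ such that, for every $a$, three errors are at most $\eta$: the total variation error at $x$, the total variation error at $\Theta x$, and the absolute work error at $x$.

Markov's inequality and the $\Theta$-invariance of $\rho$ give $\rho(\Omega\setminus G)\le2\varepsilon/\eta^2$. Since $2C\varepsilon/\eta^2+\tau\le2\eta$, coverage gives, for $x\in\Omega$,

$$\pi_\circ(G^c)\le2\eta,\qquad P_a(x,G^c)\le2\eta,\qquad P_a^*(x,G^c)\le2\eta. \tag{9}$$

Let $\tilde h$ equal $h$ on $G$ and a new symbol $\dagger$ on $G^c$. Let $\bar\pi_a:=\tilde h_\#\pi_a$, and let $\Lambda_a$ be the conditional law of $x\sim\pi_a$ given $\tilde h(x)$. The laws $\bar\pi_a$ are mutually equivalent, and statements about latents below hold almost everywhere with respect to them.

The decoder is $\Lambda:=\Lambda_\circ$, extended arbitrarily to the remaining latents. For $z\ne\dagger$, the work $W_a$ varies by at most $2\eta$ on $\tilde h^{-1}(z)$. Therefore

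$$e^{-2\eta}\Lambda(z,\cdot)\le\Lambda_a(z,\cdot)\le e^{2\eta}\Lambda(z,\cdot). \tag{10}$$

Put $\bar P_a(z,\cdot):=\tilde h_\#(\Lambda_aP_a)(z,\cdot)$. The *projected episode* starts from $\bar\pi_\circ$, uses the kernels $\bar P_a$, and decodes with $\Lambda$. The policy is extended arbitrarily to histories that contain $\dagger$. Since $\bar\pi_a\bar P_a=\bar\pi_a$, this episode avoids null sets.

For $z\neq\dagger$, Equation (9) and convexity give $\mathrm{TV}(\bar P_a(z,\cdot),\mathsf{pred}(z,a))\le3\eta$. Coupling the two episodes until they first differ yields

$$\mathrm{TV}(\text{projected},\text{imagined})\le2\eta+3\eta T. \tag{11}$$

**Step 2: One-step domination.** Define

$$K_a(x',\cdot):=\tilde h_\#P_a^*(x',\cdot),\qquad \bar K_a(z',\cdot):=\int\Lambda_a(z',dx')\,K_a(x',\cdot).$$

Let $x'\in G$ and $z'=h(x')$. By equivariance, the error bound at $\Theta x'$ and Equation (9), the law $K_a(x',\cdot)$ is within $3\eta$ of $\theta_\#\mathsf{pred}(\theta z',a)$. By convexity, so is $\bar K_a(z',\cdot)$.

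Let $s_a(z,x')\in[0,1]$ be a jointly measurable density of the minimum $K_a(x',\cdot)\wedge\bar K_a(\tilde h(x'),\cdot)$ with respect to $K_a(x',\cdot)$. For $\rho$-almost every $x'\in G$,

$$\int\big(1-s_a(z,x')\big)K_a(x',dz)=\mathrm{TV}\big(K_a(x',\cdot),\bar K_a(z',\cdot)\big)\le6\eta. \tag{12}$$

Now compare two laws of the pair $(z,x')$. By (F1),

$$\pi_a(dx')K_a(x',dz)=\bar\pi_a(dz)(\Lambda_aP_a)(z,dx').$$

The law $\pi_a(dx')\bar K_a(\tilde h(x'),dz)$ has the same marginal on $(z,z')$, where $z'=\tilde h(x')$. Under it, $x'$ has conditional law $\Lambda_a(z',\cdot)$ given $(z,z')$. It therefore equals $\bar\pi_a(dz)(\bar P_a\Lambda_a)(z,dx')$.

By the definition of $s_a$, the first law multiplied by $s_a$ is at most the second. Disintegrating over $z$ and using Equation (10) twice gives, for $z\ne\dagger$,

$$\mathbf 1_G(x')\,s_a(z,x')\,(\Lambda P_a)(z,dx')\le e^{4\eta}\int_{z'\ne\dagger}\bar P_a(z,dz')\,\Lambda(z',dx'). \tag{13}$$

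**Step 3: Domination of the episode.** Weight the real episode by

$$\omega_t:=\prod_{k=0}^{t}\mathbf 1_G(x_k)\prod_{k=0}^{t-1}s_{a_k}(z_k,x_{k+1})\in[0,1].$$

We claim that the $\omega_t$-weighted law of $(z_{0:t},a_{0:t-1},x_t)$ is at most $e^{4\eta t}$ times the projected law at horizon $t$, restricted to histories without $\dagger$.

At $t=0$ the two measures are equal. For the inductive step, apply to both measures the policy, then $P_{a_t}$, then the factor $\mathbf 1_G(x_{t+1})s_{a_t}(z_t,x_{t+1})$, and integrate out $x_t$. Neither the policy nor this factor depends on $x_t$ except through the history. Equation (13) therefore gives the claim at $t+1$.

**Step 4: The deleted mass.** By Equation (9), the real episode leaves $G$ with probability at most $2\eta(T+1)$. On the event $x_0,\dots,x_t\in G$, the law of $x_t$ is at most $C\rho$. Thus (F2) and Equation (12) give

$$
\begin{aligned}
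&\mathbb E\Big[\mathbf 1\{x_0,\dots,x_{t+1}\in G,\ Q_t\le Q\}\,\big(1-s_{a_t}(z_t,x_{t+1})\big)\Big]\\
&\quad\le C\sum_a\iint\rho(dx)P_a(x,dx')\,\mathbf 1\{x'\in G,\ E(x,a)-E(x',a)\le Q\}\,\big(1-s_a(\tilde h(x),x')\big)\\
&\quad\le Ce^Q\sum_a\int_G\rho(dx')\int K_a(x',dz)\big(1-s_a(z,x')\big)\;\le\;6|\mathcal A|Ce^Q\eta .
\end{aligned}
$$

Since $1-\prod_ks_k\le\sum_k(1-s_k)$,

$$\mathbb E[1-\omega_T]\le2\eta(T+1)+6|\mathcal A|Ce^Q\eta T+\mathbb P\big(\max_tQ_t>Q\big).$$

**Step 5: Conclusion.** For any event $\mathcal E$ determined by $(z_{0:T},a_{0:T-1},x_T)$, Step 3 gives

$$\mathbb P(\mathcal E)\le\mathbb E[e^{-4\eta T}\omega_T\mathbf 1_{\mathcal E}]+\mathbb E[1-e^{-4\eta T}\omega_T]\le\mathbb P_{\rm projected}(\mathcal E)+4\eta T+\mathbb E[1-\omega_T].$$

Adding Equation (11),

$$\mathsf{gap}\le(9T+4)\eta+6|\mathcal A|Ce^Q\eta T+\mathbb P\big(\max_tQ_t>Q\big),$$

which implies Equation (3). □

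### A.D PROOF OF COROLLARY 1

(i) The real and the imagined values of each policy differ by at most its gap.

(ii) Let $v$ be the total variation distance between $\Lambda(z_T,\cdot)$ and the real conditional law of $x_T$ given the history. The real and the imagined history laws are within $\mathsf{gap}$ of each other, so the triangle inequality gives $\mathbb Ev\le2\,\mathsf{gap}$. The conditional mean of $x_{\Delta,T}$ differs from $\mathsf{dec}_\Delta(z_T)$ by at most $2Bv$. The bias–variance decomposition and $v^2\le v$ give Equation (4). □

### A.E PROOF OF THEOREM 3

We start at the decoded state and steer the world backwards along the true latent path. The three heads ensure that this costs little more than running the true motion backwards. An energy identity then turns the small excess into a small forward disturbance.

Write $\lambda:=1+\varepsilon_{\rm c}$, $g:=\sigma^\top\nabla_xE$, $g_t:=g(x_t,a_t)$ and $z_t:=h(x_t)$. We suppress the argument $a_t$.

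**Step 1: The model also predicts the reversed world.** Put $b^-:=A+\sigma g=b+2\sigma g$. Assumption 2(ii) gives $b(\Theta x)=-\Theta b^-(x)$, and equivariance gives $J(\Theta x)\Theta=\theta J(x)$. Hence

$$(Jb)(\Theta x)=-\theta\,(Jb^-)(x),\qquad (JMJ^\top)(\Theta x)=\theta\,(JMJ^\top)(x)\,\theta^\top .$$

Define $\mathsf{pred}^-(z):=-\theta\,\mathsf{pred}(\theta z)$ and $\hat\sigma^-(z):=\theta\,\hat\sigma(\theta z)$. Evaluating Equation (6) at $\Theta x$ shows that its first two conditions hold on $\Omega$ with $(b^-,\mathsf{pred}^-,\hat\sigma^-)$ in place of $(b,\mathsf{pred},\hat\sigma)$.

**Step 2: Admissible controls.** For $t\in[0,T]$ and $y\in\Omega$, let $\mathcal U(t,y)$ be the set of pairs $(u,w)$ that satisfy

$$\dot z_t=\mathsf{pred}^-(z_t)+\hat\sigma^-(z_t)u,\qquad \|u\|\le\varepsilon_{\rm p}+2\sqrt\lambda\,\|g_t\|, \tag{14}$$

$$J(y)\big(b^-(y)+2\sigma(y)w\big)=\mathsf{pred}^-(h(y))+\hat\sigma^-(h(y))u,\qquad \|w\|\le\lambda(\|g_t\|+\varepsilon_{\rm p}). \tag{15}$$

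This set is nonempty. Indeed, $\dot z_t=(Jb^-)(x_t)-2(J\sigma)(x_t)g_t$, so Step 1 and (F3) supply a $u$ that satisfies Equation (14). By Step 1 at $y$, the equality in Equation (15) reads

$$2(J\sigma)(y)\,w=\hat\sigma^-(h(y))(u-e)$$

for some $e$ with $\|e\|\le\varepsilon_{\rm p}$. By (F3), it has a solution with $\|w\|\le\frac12\sqrt\lambda(\|u\|+\varepsilon_{\rm p})\le\lambda(\|g_t\|+\varepsilon_{\rm p})$.

The sets $\mathcal U(t,y)$ are convex and uniformly bounded. All the data are continuous, so $\mathcal U$ has a closed graph.

**Step 3: The backward path.** We use the following existence theorem (Aubin & Cellina, 1984, Chapter 2, Section 1). Let $F$ be a locally bounded set-valued map on an open subset of $\mathbb R\times\mathbb R^k$, with a closed graph and nonempty compact convex values. Then $\dot Y\in F(t,Y)$ has a local Lipschitz solution through every point.

Apply this backwards in time, with $y$ in the interior of $\Omega$, to $Y=(y,\int u,\int w)$ and

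$$F(t,Y):=\big\{\big(b^-(y)+2\sigma(y)w,\ u,\ w\big):(u,w)\in\mathcal U(t,y)\big\}.$$

We extend $F$ constantly in $t$ outside $[0,T]$ and start from $y_T:=\mathsf{dec}(z_T)$.

To check that this starting point is admissible, put $\Gamma_t:=E(y_t,a_t)-E(x_t,a_t)$. The definition of the decoder gives $E(y_T,\circ)\le E(x_T,\circ)$. The two states have the same latent, so their forces differ by at most $2\varepsilon_{\rm f}$ at every action. Integrating along the segment from $\circ$ to $a_T$ gives

$$\Gamma_T\le2\varepsilon_{\rm f}\,\ell\le\delta. \tag{16}$$

Thus $y_T$ lies in the interior of $\Omega$. We obtain a path $y_t$ and bounded measurable controls $u_t,w_t$ on a maximal interval that ends at $T$.

By Equations (14) and (15), both $z_t$ and $h(y_t)$ solve $\dot\zeta=\mathsf{pred}^-(\zeta)+\hat\sigma^-(\zeta)u_t$, and they agree at time $T$. The heads are locally Lipschitz, so $h(y_t)=z_t$ on the whole interval. Consequently $\|f(y_t)-f(x_t)\|\le2\varepsilon_{\rm f}$.

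**Step 4: The energy identity.** Put $d_t:=w_t+g(y_t)$. Then $\dot y=b(y)+2\sigma(y)d$, so $y$ is a disturbed forward motion under the same actions. By passivity,

$$\nabla_xE(y)\cdot\dot y=\|g(y)\|^2+2g(y)\cdot w=\|d\|^2-\|w\|^2 .$$

This is the time-reversal identity of Onsager & Machlup (1953). Along the true motion, $\nabla_xE(x_t)\cdot\dot x_t=-\|g_t\|^2$. Therefore, for almost every $t$,

$$\dot\Gamma_t=\|d_t\|^2-\|w_t\|^2+\|g_t\|^2-\big(f(y_t)-f(x_t)\big)\cdot\dot a_t\;\ge\;\|d_t\|^2-\beta_t,$$

where

$$\beta_t:=\lambda^2(\|g_t\|+\varepsilon_{\rm p})^2-\|g_t\|^2+2\varepsilon_{\rm f}\|\dot a_t\|\ge0 .$$

Minkowski's inequality gives $\int_0^T\beta_t\,dt\le\delta-2\varepsilon_{\rm f}\ell$. Integrating from $t$ to $T$ and using Equation (16),

$$\Gamma_t+\int_t^T\|d_s\|^2ds\le\delta. \tag{17}$$

Hence $y_t$ stays in the set $\{y:E(y,a_s)\le E(x_s,a_s)+\delta\text{ for some }s\}$. This set is compact and lies in the interior of $\Omega$. The path has bounded speed there, so it has a limit at the left end of its interval and can be continued from that limit. By maximality it reaches $t=0$. Equation (17) at $t=0$ says that $y$ is a $\delta$-replay. □

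### A.F PROOF OF COROLLARY 2

Part (i) follows from Theorem 3 and Definition 2.

In part (ii), $\delta=0$ and $E(y_0,\circ)\ge E(x_0,\circ)$. Equation (17) therefore forces $y_0=x_0$ and $d=0$. Solutions of Equation (5) are unique, so $y_T=x_T$. Since $\varepsilon_{\rm p}=0$, the predicted latent path equals the true one, and the statement about plans follows from the injectivity of $h$ on reachable states. □

For the strongly convex example, put $\xi:=y-x$. Then $\|\xi_0\|^2\le2\Gamma_0/\kappa$, and

$$\tfrac{d}{dt}\|\xi\|^2\le-2\kappa\|\xi\|^2+4\|\xi\|\|d\|\le\tfrac2\kappa\|d\|^2 .$$

Hence $\|\xi_T\|^2\le2\delta/\kappa$.

## B SUPPLEMENTARY RESULTS

### B.A THE THRESHOLD IN THEOREM 2

**Proposition 1: The threshold $e^{-3Q}$ is sharp**

For every $Q\ge\log12$, there are a seven-state world and a model with $|\mathcal A|=3$, $C=6$, $\tau=0$ and $\varepsilon=2e^{-3Q}$ that have the following property. For every decoder, some plan of length two has

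$$\mathsf{gap}\ge\tfrac12-4e^{-Q},\qquad \mathbb P\big(\max_tQ_t>Q\big)\le4e^{-Q}.$$

*Proof.* Put $p:=e^{-Q}$ and let $\Theta$ be the identity. The states are a rest state $\mathsf r$, four intermediate states $(i,j)$ with $i,j\in\{1,2\}$, and two goals $\mathsf g_1,\mathsf g_2$. The encoder is $h(\mathsf r)=\mathsf r$, $h(i,j)=i$ and $h(\mathsf g_j)=\mathsf g$. The actions are $\circ,1,2$, and the transitions are as follows.

- Under every action and for all $i,j$, the move $(i,j)\to\mathsf g_j$ has probability $1-p$, and $\mathsf g_j\to(i,j)$ has probability $p(1-p)$.
- Under $a\in\{1,2\}$, the move $\mathsf r\to(a,a)$ has probability $1$, and $(a,a)\to\mathsf r$ has probability $p$.
- All remaining probability stays in place.

Give weight $1$ to each goal and weight $p$ to each intermediate state. Give $\mathsf r$ weight $p^2$ under actions $1$ and $2$, and weight $1/p$ under $\circ$. These weights satisfy detailed balance on every edge.

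Let $\rho$ put mass $p$ on each of $(1,2)$ and $(2,1)$, and mass $(1-2p)/5\ge1/6$ on each other state. Set $E:=-\log(\text{weight}/\rho)$. Coverage holds with $C=6$ and $\tau=0$. The work vanishes except at $\mathsf r$, so it is a function of the latent.

Let $\mathsf{pred}$ copy the latent transition laws from $\mathsf r$, $(i,i)$ and $\mathsf g_1$. It errs only at $(i,j)$ with $j\ne i$ under action $i$, where its total variation error is $p$. Thus $\varepsilon=2\cdot p\cdot p^2$.

We have $\pi_\circ(\mathsf r)=1/(1+2p+4p^2)\ge1-3p$. Under the plan that repeats $a\in\{1,2\}$, the path $\mathsf r\to(a,a)\to\mathsf g_a$ therefore has probability at least $1-4p$. Each of its two steps has $Q_t=Q$. For one of the two actions, $\Lambda(\mathsf g,\{\mathsf g_a\})\le1/2$. The event $\{z_2=\mathsf g,\ x_2=\mathsf g_a\}$ then gives the bound on the gap. □

### B.B ALL THREE HEADS ARE NEEDED

**Proposition 2: Discard under each kind of error**

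Choose one of the three errors in Equation (6), and let $0<c\le1/4$. There are a smooth planar world satisfying Assumption 2, with a unique rest state, and a model with the following properties.

(i) On $\mathbb R^2$, the chosen error is at most $c^2$ and the other two vanish.

(ii) A motion from rest with $T=1$ returns to its initial latent and action, at distance $\gamma c$ from its initial state. The constant $\gamma>0$ does not depend on $c$.

(iii) For this motion, $\delta=O(c^2)$ and the spread of the full state is $O(c)$.

Every decoder thus errs by at least $\gamma c/2$ at one of two reachable states, which matches Corollary 2(i) up to a constant. Choosing $\varepsilon_{\rm c}$ gives a model whose latent and force predictions are exact and which discards a movable coordinate.

*Proof.* Let $x=(z,\xi)$, $h(x)=z$, $A=0$, $\Theta=I$ and $\circ=0$, with $a\in\mathbb R$. The model is $\mathsf{pred}=a-z$, $\hat\sigma=1$ and $\mathsf{aux}=z-a$. Write

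$$v:=\xi/c,\qquad \chi:=\operatorname{sech}^2v,\qquad k(s):=\frac{s^2}{1+s^2},\qquad E_0:=\tfrac12(z-a)^2+\tfrac12\xi^2 .$$

The three worlds are as follows.

- *Force error.* Take $s:=a$, $E=E_0-c^2k(s)\tanh v$ and $M=I$. Since $|k'|\le1$, we have $\varepsilon_{\rm f}\le c^2$.
- *Prediction error.* Take $s:=z$, $E=E_0-c^2k(s)\tanh v$ and $M=I$. Likewise $\varepsilon_{\rm p}\le c^2$.
- *Covariance error.* Take $s:=z-a$, $E=E_0$ and

$$M=I+\frac{c\chi}{1+s^2}\begin{pmatrix}\xi&-s\\-s&0\end{pmatrix}.$$

In the third world, $|v|\chi\le1/2$ gives $|M_{11}-1|\le c^2/2$, and $|M_{12}|\le c/2$. So $M\succ0$ and $\varepsilon_{\rm c}\le c^2$. Moreover $M\nabla_xE=(s,\ \xi-c\chi k(s))$, so $\dot z=a-z$.

In each world the other two heads are exact, which proves (i). In each world $E(0,0)=0$ and $E(x,0)\ge\|x\|^2/4$, so the origin is the unique rest state.

In all three worlds,

$$\dot v=-v+k(s)\operatorname{sech}^2v .$$

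Prescribe $z_t=\sin^2(\pi t)$ on $[0,1]$, and solve the equation for $\dot z$ for $a_t$. This gives $a=z+\dot z$ in the first and third worlds, and $a=z+\dot z-c^2k'(z)\tanh v$ in the second. In each case $a_0=a_1=0$. The signal $s_t$ does not depend on $c$ and is not identically zero. Hence $\gamma:=v_1$ is positive and independent of $c$, and $x_1=(0,\gamma c)$. This proves (ii).

The quantities $H$, $\ell$, $\sup\|\sigma\|$ and the Lipschitz constant of $b$ are bounded uniformly in $c$. So $\delta=O(c^2)$. A $\delta$-replay has $\|y_0\|^2\le4\delta$ and $\int\|d\|^2\le\delta$, and Grönwall's inequality gives (iii). □

### B.C PREDICTORS THAT READ A HISTORY

**Proposition 3: Retention in a single frame**

Assume Assumption 1. Let the frame $o$ be a $\Theta$-invariant function of $x$, and let $z$ be a function of $o$. Suppose that each $W_a$ is a function of $z$, and that $z_{t+1}\perp o_{0:t}\mid z_{0:t}$ for every $t$ under every plan. Then, under every latent policy, the law of $o_T$ given $(z_{0:T},a_{0:T-1})$ is the law of $o$ given $z=z_T$ under $\pi_\circ$.

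*Proof.* Fix a plan and put $a_{-1}=a_T=\circ$. Iterating (F2) gives the identity of Crooks (1998):

$$\pi_\circ(dx_0)\prod_{t<T}P_{a_t}(x_t,dx_{t+1})=\exp\Big(\sum_{t=0}^T\big(W_{a_t}-W_{a_{t-1}}\big)(x_t)\Big)\;\pi_\circ(dx_T)\prod_{t<T}P^*_{a_t}(x_{t+1},dx_t).$$

Under the probability law that follows the exponential, $(o_T,\dots,o_0)$ is distributed as the frames of an episode under the reversed plan. The hypothesis and the chain rule give $z_{0:T-1}\perp o_T\mid z_T$ under that law. So $o_T$ has the stated conditional law given $z_{0:T}$.

The exponential is a function of $z_{0:T}$, so multiplying by it does not change this conditional law. A latent policy multiplies the law of each plan by a further function of $z_{0:T}$, which does not change it either. □
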